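# Test Before You Fit: Distribution-Free Audits of Additive and Pairwise Data Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Data selection methods replace the utility of a training subset by an additive or pairwise surrogate. On a pool of $N$ samples, a surrogate of order $d$ has about $N^d$ coefficients. We ask whether a few training runs can establish that a good surrogate exists for an arbitrary distribution of candidate subsets. An *audit* must accept utilities that are within $\varepsilon$ of a surrogate on every subset. It must reject those for which every surrogate errs by more than $K\varepsilon$ on a given constant fraction of the candidates. It may train on subsets of its own choosing, and the utility is an arbitrary real set function.

For fixed $d$ and $1\le s\le N$, we give an audit with $O(\log N)$ training runs, $O(s)$ untrained candidate draws, and distortion $K=\tilde O(N^{d/2}/\sqrt s)$. Among audits with polylogarithmically many runs, this distortion is optimal up to logarithmic factors, and knowing the distribution is no better than $s=N$. Additive surrogates can therefore be audited with distortion $O(\log^2N)$, while the optimum for pairwise surrogates is $\tilde\Theta(\sqrt N)$. For $d\ge2$, an audit with one-sided error and polylogarithmic distortion needs $\tilde\Omega(N^d)$ runs, essentially as many as fitting.

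## 1 Introduction

How can we tell whether a simple model of data value is accurate on the subsets that we might select? Zhang, Wang and Li (2026) base Combinatorial Data Selection on a pairwise model of utility. They bound its error under a decay assumption on higher-order interactions, and support it with measurements on about a hundred triplets. The subsets they then select contain hundreds to thousands of samples, chosen by mixtures and rankings. Additive datamodels face the same difficulty: their fit can be estimated cheaply under independent sampling (Saunshi et al., 2023), but selection pipelines do not sample independently.

The direct remedy is to fit the surrogate on the pipeline's own candidates. This takes order $N^d$ training runs. Training on fewer candidates may reveal nothing, because a surrogate can interpolate them.

We show that auxiliary subsets avoid this obstacle, and we determine by how much. Our algorithm, *Batch-then-Cross*, blends many candidates into one vector of inclusion probabilities and trains on hybrids of subsets drawn from such vectors. A single run then carries information about many candidates. The blending cancels the loss of precision, up to logarithms, exactly when the surrogate is additive.

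The paper has three contributions, stated here for fixed order $d$ and a fixed fraction of exceptional candidates. **(i) Algorithm.** With $O(\log N)$ runs on subsets of its choosing and $O(s)$ draws, $s\le N$, Batch-then-Cross has distortion $\tilde O(N^{d/2}/\sqrt s)$. It assumes no boundedness, monotonicity or interaction decay. **(ii) Optimality.** A lower bound matches this up to logarithms for all audits with polylogarithmically many runs, including adaptive ones. **(iii) Separation.** With one-sided error, a polylogarithmic distortion is attainable with $O(\log N)$ runs for additive surrogates, but requires $\tilde\Theta(N^2)$ runs for pairwise ones.

## 2 Related work

**Table 1.** Tests for low-order structure, at fixed order and fixed error parameters.

| Method | Domain | Distribution | Evaluations | Guarantee |
|---|---|---|---|---|
| Saunshi et al. (2023) | subsets | product | $O(1)$ | additive residual of a bounded utility |
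| Bafna et al. (2020) | subsets | uniform | $O(1)$ | exact degree |
| Arora et al. (2023) | $\mathbb R^N$ | concentrated on a ball | $O(1)$ | distortion $\exp(N^{O(d)})$, or $N^{O(1)}$ if additive |
| Fitting | subsets | any | $O(N^d)$ | distortion $1$ |
| This paper, $O(N)$ draws | subsets or a ball | any | $O(\log N)$ | distortion $\tilde O(N^{(d-1)/2})$ |

**Validating datamodels.** Ilyas et al. (2022) fit additive models of training outcomes. Saunshi et al. (2023) estimate the residual of the best such model through noise stability, which uses a product distribution. Kong and Valiant (2018) estimate regression residuals from about the square root of the number of features. Their error scales with the variance of the response, whereas our guarantees do not depend on the scale of the utility.

**Low-degree testing.** The closest work is that of Arora et al. (2023), who extend Fleming and Yoshida (2020). We use their notion of approximate distribution-free testing. Following Balcan et al. (2012), we count unlabeled draws separately from evaluations. On a Euclidean ball, we reduce the distortion from exponential to polynomial, and to polylogarithmic for $d=1$. The price is $O(\log N)$ evaluations and, for the best bounds, $O(N)$ draws.

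On the Boolean cube, Bafna et al. (2020) test exact degree under the uniform distribution. Our use of small-set expansion to isolate errors follows theirs. Amireddy et al. (2025) locally correct exact polynomials with $\tilde O(\log^dN)$ queries. Hybrids of two inputs also appear in direct sum testing (Dinur and Golubev, 2019).

**Stability of functional equations.** Kalton and Roberts (1983) and Brudnyi and Kalton (2000) deduce closeness to a polynomial from bounds on *all* differences of a function. An audit sees only a few. Learning a nearly additive set function uniformly with polynomially many queries loses a factor $\tilde\Theta(\sqrt N)$ (Chierichetti et al., 2015; Feige et al., 2020). Our summation of errors over nested batches is inspired by the dyadic argument of Enflo, Lindenstrauss and Pisier (1975).

## 3 Auditing a utility surrogate

We define audits (Section 3.1), describe the algorithm (Section 3.2), and state the guarantees (Section 3.3). Proofs are in Appendix A.

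### 3.1 Surrogates and audits

**Utilities and surrogates.** A utility is any function $u:2^{[N]}\to\mathbb R$. The surrogates of order $d$ form the space
$$\mathcal P_d=\Big\{S\mapsto\sum_{A\subseteq S,\ |A|\le d}c_A\Big\}.$$
These are the polynomials of degree at most $d$ in the indicator $1_S$. Candidates come from a distribution $\nu$. A *run* evaluates $u$ on a chosen subset. A *draw* samples a subset from $\nu$ without evaluating it.

**Audits.** Call $u$ *$\varepsilon$-close* if $\max_S|u(S)-p(S)|\le\varepsilon$ for some $p\in\mathcal P_d$. Call it *$(t,\delta)$-far* if
$$\Pr_{S\sim\nu}\big[|u(S)-p(S)|>t\big]>\delta\qquad\text{for every }p\in\mathcal P_d.$$
Fix $\delta\in(0,1/2]$. An *audit with distortion $K\ge1$* is a randomized algorithm that is given $\varepsilon>0$. For every $\nu$, it accepts each $\varepsilon$-close utility and rejects each $(K\varepsilon,\delta)$-far utility, in both cases with probability at least $2/3$. It is *one-sided* if it never rejects an $\varepsilon$-close utility.

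### 3.2 The Batch-then-Cross algorithm

Fix a nominal selection fraction $\alpha\in(0,1/2]$. Represent a subset $S$ by $X=1_S-\alpha\mathbf 1$, and call such vectors *vertices*. When $\alpha\mathbf 1+x\in[0,1]^N$, let $\pi_x$ include each sample $a$ independently with probability $\alpha+x_a$.

**Crossovers.** All training is done by one procedure, $\mathrm{Cross}(x,x')$. It independently draws $A_0\sim\pi_x$, $A_1\sim\pi_{x'}$ and a uniformly random map $r:[N]\to[d+1]$. For each $y\in\{0,1\}^{d+1}$ it trains on $S_y=\{a:a\in A_{y_{r(a)}}\}$. It *fails* if
$$\Big|\sum_y(-1)^{|y|}u(S_y)\Big|>2^{d+1}\varepsilon .$$
A *line* is a progression $x_i=x+ih$, $0\le i\le d+1$. To *probe* it, run $\mathrm{Cross}(x_0,x_{d+1})$ and every $\mathrm{Cross}(x_i,x_i)$. The *difference* of a function $F$ on the line is $\sum_i(-1)^i\binom{d+1}{i}F(x_i)$.

**Identities.** Fix reals $c_i=-c_{-i}$, $|i|\le d$, such that $\sum_ic_iP(i)=P'(0)$ for all univariate $P$ of degree at most $d$. For $F:\mathbb R^N\to\mathbb R$, $1\le j\le d$ and $\mathbf x=(x_1,\dots,x_j)$, put
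$$B_j(\mathbf x)=\frac1{j!}\sum_{i_1,\dots,i_j=-d}^{d}c_{i_1}\cdots c_{i_j}F(i_1x_1+\dots+i_jx_j),$$
and write $B_j[x]=B_j(x,\dots,x)$. For every $F$, the function $B_j$ is odd in each argument. If $F$ is a polynomial of degree at most $d$, then $B_j$ is the multilinear form $\nabla^jF(0)/j!$, and three identities hold:
$$F(Mx)=F(0)+\sum_{j=1}^dM^jB_j[x],\tag{T}$$
$$B_j(2\mathbf x)=\sum_{\sigma\in\{\pm1\}^j}B_j(x_1+\sigma_1x_1',\dots,x_j+\sigma_jx_j'),\tag{S}$$
$$\sum_{n=0}^{2j+1}a_nB_j\big(\cos(n\theta)\,\mathbf x+\sin(n\theta)\,\mathbf x'\big)=0.\tag{R}$$
Here $M$ is an integer constant, $e^{\mathrm i\theta}=(3+4\mathrm i)/5$, and $\sum_na_nz^n=\prod_{|l|\le j}(z-e^{\mathrm il\theta})$. Identity (R) holds because these real coefficients annihilate trigonometric polynomials of degree at most $j$.

Lemma 7 writes the discrepancy in each identity as a fixed combination of differences on $O(1)$ lines. To *check* an identity at given inputs, probe those lines. The check is skipped if an input vector has $\ell_\infty$ norm above $1/M$. The lines do not depend on $F$, which appears only in the analysis.

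**Parameters.** Let $k$ be the largest power of $4$ not exceeding $s$. With $\eta$ a small constant fixed in Appendix A.5, let $H$ and $b$ be the least positive integers with
$$4^H\ge3N\ln(40N/\delta),\qquad 4^b\ge2\ln(8dN/\eta),$$
and put $\lambda=2^{-b}/M$. Write $\gamma_\Sigma$ for the law of $j$ independent $\mathcal N(0,\Sigma)$ vectors.

> **Algorithm 1: Batch-then-Cross**
>
> Draw a reference batch $X'_1,\dots,X'_k$ from $\nu$, and set $W_{H+1}=3\sum_iX'_iX_i'^\top+4^HI$. Repeat steps 1–4 for $\lceil C/\delta\rceil$ rounds. Checks use independent inputs and are made for every $j\le d$.
>
> 1. **Batch.** Draw $X_1,\dots,X_k$ from $\nu$. Set $W_\ell=\sum_{i\le\min(4^\ell,k)}X_iX_i^\top$ for $0\le\ell\le H$, and $\Sigma_\ell=\lambda^24^{-\ell}W_\ell$ for $0\le\ell\le H+1$. Skip the round unless $W_H\preceq W_{H+1}$.
> 2. **Descent.** Check (T) at $x=X_1/M$. For $1\le t<b$, check (S) with every $x_r=2^t\lambda X_1$ and $\mathbf x'=0$. Check (S) with every $x_r=\lambda X_1$ and $\mathbf x'\sim\gamma_{\Sigma_0}$.
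> 3. **Levels.** For $0\le\ell\le H+1$, check (R) with $\mathbf x,\mathbf x'\sim\gamma_{\Sigma_\ell}$.
> 4. **Links.** For $0\le\ell\le H$, check (S) with $\mathbf x\sim\gamma_{\Sigma_\ell/4}$ and $\mathbf x'\sim\gamma_{\Sigma_{\ell+1}-\Sigma_\ell/4}$.
>
> Accept if no crossover failed.

### 3.3 Guarantees

**Theorem 1 (Audit guarantee).** *Fix $d\ge1$ and $\alpha\in(0,1/2]$. Let $N\ge2$, $1\le s\le N$, $0<\delta\le1/2$ and $L=\ln(N/\delta)$. Algorithm 1 is a nonadaptive one-sided audit with $O(L/\delta)$ runs, $O(s/\delta)$ draws and distortion*
$$K=O\!\left(\frac{L^{d+1}N^{d/2}}{\sqrt{s\delta}}\right).$$
*The constants depend only on $d$ and $\alpha$. If all candidates have at most $\alpha N$ samples, each training subset has expected size at most $3\alpha N/2$.*

For constant $\delta$ and $s=N$, the distortion is $O(\log^2N)$ for additive surrogates and $O(\sqrt N\log^3N)$ for pairwise ones. The powers of $N$ and $s$ cannot be improved without a polynomial number of runs.

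**Theorem 2 (Matching lower bound).** *Fix $d\ge1$, let $N$ be sufficiently large, and let $\delta\le1/2$. Every audit with at most $q\ge1$ runs and $s\ge1$ draws has*
$$K\ \ge\ \frac{c_d\,N^{d/2}}{q^{1-1/(2d)}\sqrt{\min(s,N)}\,(\ln N)^{(d+1)/2}},$$
*where $c_d>0$. The audit may be adaptive and two-sided. The bound holds with $s=\infty$ if the audit is given $\nu$.*

Fitting gives a one-sided audit with $K=1$: train on $O(N^d\delta^{-1}\log(1/\delta))$ candidates and accept if some surrogate is within $\varepsilon$ on all of them. Its soundness follows from the net theorem of Haussler and Welzl (1987), since the sets $\{|u-p|>\varepsilon\}$ have VC dimension $O(N^d)$. Beyond the additive case, an accurate one-sided audit can do little better.

**Theorem 3 (One-sided audits of order at least two).** *Fix $d\ge2$, let $N$ be sufficiently large, and let $\delta\le1/2$. Every one-sided audit with distortion $K$ needs at least*
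$$\frac{c_d\,N^d}{K^4(\ln N)^{d+2}}$$
*runs, even if it is adaptive and is given $\nu$.*

**Corollary 4 (Other testing problems).**

*(a) The bounds on runs, draws and distortion in Theorem 1 also hold for Borel functions and distributions on a Euclidean ball in $\mathbb R^N$. Here the surrogates are the polynomials of degree at most $d$, and all evaluations lie in the ball.*

*(b) For fixed $d$, exact membership of a real set function in $\mathcal P_d$ has a one-sided distribution-free test with $O(L/\delta)$ evaluations and draws.*

## 4 Analysis of mechanism and scope

**Why order one is special.** A blend of $k$ candidates gives each a weight of about $k^{-1/2}$. An order-$d$ error on one candidate therefore shrinks by $k^{-d/2}$. The $k$ errors add in quadrature and recover a factor $\sqrt k$, for a net loss of $k^{(d-1)/2}$. Once $k$ reaches $N$, one reference covariance dominates almost every batch, up to a logarithm, so all batches can be compared with one polynomial.

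**Practical reading.** Acceptance is evidence that some surrogate is within $K\varepsilon$ on a $1-\delta$ fraction of candidates. Such a surrogate picks, among $n$ draws, one within $2K\varepsilon$ of the best with probability at least $1-n\delta$. For the audit to accept, it suffices that a surrogate be within $\varepsilon$ on the subsets actually trained on.

**Scope.** The audit does not output the surrogate, which need not be the Möbius truncation computed from singletons and pairs. Utilities are deterministic, as with a fixed training seed. The constants deteriorate as $\alpha\to0$, and the lower bounds use candidates of size about $N/2$.

## 5 Conclusion

With polylogarithmically many runs and unlimited draws, the optimal distortion for auditing surrogates of fixed order $d$ is $N^{(d-1)/2}$, up to logarithms. Additive models can thus be validated accurately on any candidate distribution with exponentially fewer runs than they have coefficients, while pairwise models cannot. Two questions remain open: the right bounds when the selection fraction tends to zero, and the exact number of runs for accurate two-sided audits when $d\ge2$.

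## A Theory and proofs

### A.1 Notation and standard tools

Constants depend only on $d$ and $\alpha$ unless stated otherwise. We use four published facts. The first two follow from hypercontractivity (O'Donnell, 2014, Chapters 9–11), with the Paley–Zygmund inequality for the first.

**(F1)** Let $Q$ be a polynomial of degree at most $d$ in Gaussian variables. Alternatively, take independent variables whose atoms have probability at least $\beta'>0$, and let $Q$ be a sum of functions of at most $d$ of them each. There is $\kappa>0$, depending only on $d$ and, in the second case, $\beta'$, such that $\Pr[|Q|>t]<\kappa$ implies $\|Q\|_2\le2t$.

**(F2)** Let $Z,Z'$ be standard Gaussian vectors with correlation $\rho\in(-1,1)$. Alternatively, let $Z$ come from a product space as in (F1), and let $Z'$ independently keep each coordinate with probability $\rho<1$ and otherwise resample it. Then $\Pr[Z,Z'\in E]\le\Pr[Z\in E]^{1+c}$ for every event $E$, where $c>0$ depends only on $\rho$ and $\beta'$.

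**(F3)** Let $Y_i$ be independent $N\times N$ matrices with $0\preceq Y_i\preceq I$, and let $t_i$ be real. If $\sum_i(e^{t_i}-1)\mathbb EY_i\preceq0$, then $\Pr[\lambda_{\max}(\sum_it_iY_i)\ge v]\le Ne^{-v}$ (Tropp, 2012, Theorem 3.6 and Lemma 5.8).

**(F4)** Take $N^{d+1}$ independent uniform vectors in $\{\pm N^{-1/2}\}^N$. With probability $1-o(1)$, every set of at most $c_dN/\ln N$ of them has a Gram matrix of norm at most $2$ (Baraniuk et al., 2008).

### A.2 Tolerating unbounded outliers

A few trials cannot bound the mean square of a test statistic. The next lemma converts a mean-square inequality into one that needs only a small failure probability.

**Lemma 5.** *Let $Z_0,\dots,Z_n$ each have law $\mu$, and let $Df=\sum_ia_if(Z_i)$ with $|a_0|=1$. Let $\mathcal P\subset L_2(\mu)$ be a finite-dimensional space annihilated by $D$. Assume that*

*(i) $\operatorname{dist}_{L_2(\mu)}(g,\mathcal P)\le C\|Dg\|_2$ for all bounded $g$;*

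*(ii) $\Pr[Z_0,Z_i\in E]\le\mu(E)^{1+c}$ for all $E$ and $i\ge1$, where $c>0$.*

*Let $\eta>0$ be small enough in terms of $n$, $C$, $c$ and $A=\sum_i|a_i|$. If $\epsilon>0$ and a measurable $f$ satisfies $\Pr[|Df|>\epsilon]\le\eta$, then some $p\in\mathcal P$ has $\mu(|f-p|>\epsilon/\sqrt\eta)\le2\eta$.*

*Proof.* Call $t$ attainable if $\mu(|f-p|>t)\le2\eta$ for some $p\in\mathcal P$. All large $t$ are attainable, and attainability is preserved when $t$ increases. It suffices to show that if $t\ge\epsilon/\sqrt\eta$ is attainable, then so is $t/2$.

Take $p$ attaining $t$ and put $g=(f-p)1_{|f-p|\le t}$. Always $|Dg|\le At$. Outside an event of probability $(2n+3)\eta$, we have $Dg=Df$ and $|Df|\le\epsilon$. Hence
$$\|Dg\|_2^2\le\big(1+(2n+3)A^2\big)\eta t^2 .$$
Add to $p$ the projection of $g$ onto $\mathcal P$, and call the result $p'$. By (i) and Chebyshev's inequality, the set $E=\{|f-p'|>t/(4A)\}$ has measure at most $C'\eta$, where $C'=C'(n,C,A)$.

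Take $\eta\le1/16$, so that $\epsilon\le t/4$. If $|f-p'|(Z_0)>t/2$ and $|Df|\le\epsilon$, then $Z_0\in E$ and $Z_i\in E$ for some $i\ge1$. By (ii),
$$\mu(|f-p'|>t/2)\le\eta+n(C'\eta)^{1+c}\le2\eta$$
for small $\eta$. ∎

### A.3 From subsets to a function on vectors

For a constant $\beta>0$, call $x$ *tame* if $\alpha\mathbf 1+x\in[\beta,1-\beta]^N$. A line is *admissible* if $x_0,\dots,x_d$ are tame and $x_{d+1}$ is tame or a vertex.

**Lemma 6.** *There are $\eta_1,C_1>0$, depending only on $d$ and $\beta$, with the following property. For every $u$ and $\varepsilon$, there is a Borel function $F:\mathbb R^N\to\mathbb R$ that agrees with $u$ at the vertices. If its difference on an admissible line exceeds $C_1\varepsilon$ in absolute value, then probing that line produces a failure with probability at least $\eta_1$.*

*Proof.* For tame $x$, we apply Lemma 5 to the alternating sum $D$ in $\mathrm{Cross}(x,x)$, with $\mu=\pi_x$ and $\mathcal P=\mathcal P_d$. Condition (ii) is (F2), since $S_0$ and $S_y$ have correlation $1-|y|/(d+1)$.

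For (i), let $\chi_U$ be the orthonormal product characters of $\pi_x$. Given the parts $V_i=r^{-1}(i)$,
$$D\chi_U=\prod_{i=1}^{d+1}\big(\chi_{U\cap V_i}(A_0)-\chi_{U\cap V_i}(A_1)\big).$$
These functions are orthogonal. The squared norm is $2^{d+1}$ if $U$ meets every part, and zero otherwise. A set with $|U|>d$ meets every part with probability at least $(d+1)!/(d+1)^{d+1}$, which proves (i).

Consequently, for small $\eta_1$, if $\mathrm{Cross}(x,x)$ fails with probability at most $\eta_1$, there is $p_x\in\mathcal P_d$ with
$$\pi_x\big(|u-p_x|>2^{d+1}\varepsilon/\sqrt{\eta_1}\big)\le2\eta_1 .$$
For such $x$, put $F(x)=\mathbb E_{\pi_x}p_x$. At the vertex representing $S$, let $p_x$ and $F(x)$ be the constant $u(S)$. Put $F=0$ elsewhere. Only finitely many exceptional families of subsets are possible. Fixing one polynomial for each, and using the first that works at $x$, makes $F$ Borel.

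Suppose each crossover in the probe of an admissible line fails with probability at most $\eta_1$. In $\mathrm{Cross}(x_0,x_{d+1})$, the set $S_y$ has law $\pi_{x_{|y|}}$. Thus
$$Q=\sum_y(-1)^{|y|}p_{x_{|y|}}(S_y)$$
is $O(\varepsilon/\sqrt{\eta_1})$ outside an event of probability $(1+2^{d+2})\eta_1$. It is a sum of functions of at most $d$ of the independent triples $(r(a),1_{a\in A_0},1_{a\in A_1})$ each. Their atoms have probability at least $\beta^2/(d+1)$. For a small enough constant $\eta_1$, (F1) gives $|\mathbb EQ|\le C_1\varepsilon$. Finally, $\mathbb EQ$ is the difference of $F$ on the line. ∎

### A.4 Reducing identities to lines

**Lemma 7.** *There are constants $M$ and $\beta$ for which the following holds. For every function $F$, the discrepancy in each of (T), (S), (R) is a fixed linear combination of differences on $O(1)$ lines determined by the inputs. For (S) and (R), these lines are admissible when all inputs have $\ell_\infty$ norm at most $1/M$. For (T), they are admissible when $Mx$ is a vertex.*

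*Proof.* We use Fréchet's characterization of polynomials. Suppose a function on a lattice $m^{-1}\mathbb Z^n$ has zero difference on every line. It has degree at most $d$ in each coordinate, so interpolation shows that it is a polynomial. Its restriction to each lattice direction through the origin has degree at most $d$, so its total degree is at most $d$. By linear duality, every finitely supported functional on the lattice that annihilates these polynomials is a finite combination of line differences.

Apply this to $v\mapsto F(\sum_rv_rz_r)$, where the $z_r$ are the inputs of an identity. It covers (S), (R), and the versions of (T) with $M$ replaced by $0,1,\dots,d$, because all of them evaluate $F$ at rational combinations of their inputs. Every point used has norm at most $C_0\max_r\|z_r\|$, with $C_0=C_0(d)$.

Choose an integer $M\ge\max(d+1,2C_0/\alpha)$, and put $\beta=\alpha/M$. Inputs of norm at most $1/M$ then give points of norm at most $\alpha/2$, which are tame.

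For (T) itself, put $e_i=F(ix)-F(0)-\sum_ji^jB_j[x]$. The $(d+1)$-st differences of this sequence equal those of $F(ix)$. Hence $e_M$ is a fixed combination of $e_0,\dots,e_d$ and the differences of $F$ on $ix,\dots,(i+d+1)x$ for $0\le i\le M-d-1$. If $Mx$ is a vertex, then $ix$ is tame for $0\le i<M$, so these lines are admissible. ∎

From now on, $F$ is the function of Lemma 6. Given the batches, call a check *good* if its discrepancy exceeds $C_2\varepsilon$ in absolute value with probability at most $\eta$, and *bad* otherwise. Here $C_2$ is $C_1$ times the largest sum of absolute coefficients in Lemma 7.

Every Gaussian input in Algorithm 1 has coordinate variances at most $\lambda^2$. A check is therefore skipped with probability at most $4dN\exp(-4^b/2)\le\eta/2$. By Lemmas 6 and 7,
$$\text{a bad check causes rejection with probability at least }\eta\eta_1/2.\tag{1}$$

### A.5 Multilinear forms at each level

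For a $j$-linear form $T$, put $\|T\|_\Sigma^2=\mathbb E_{\mathbf x\sim\gamma_\Sigma}T(\mathbf x)^2$. If $\Sigma=\sum_iv_iv_i^\top$, then
$$\|T\|_\Sigma^2=\sum_{i_1,\dots,i_j}T(v_{i_1},\dots,v_{i_j})^2\ \ge\ \sum_iT[v_i]^2.\tag{2}$$

**Lemma 8.** *The following hold for a sufficiently small constant $\eta=\eta(d)$.*

*(a) If the level check for $(\Sigma,j)$ is good, there is a $j$-linear form $T_{\Sigma,j}$ on $\mathbb R^N$ with $|B_j-T_{\Sigma,j}|=O(\varepsilon)$ outside a set of $\gamma_\Sigma$-measure $2^{j+1}\eta$. Fix one such form for each such pair.*

*(b) If the level checks for $(\Sigma,j)$ and $(\Sigma',j)$ and the link from $\Sigma$ to $\Sigma'$ are good, then $\|T_{\Sigma,j}-T_{\Sigma',j}\|_\Sigma=O(\varepsilon)$.*

*(c) If the descent checks for a vertex $X$ and the level checks for $\Sigma=\lambda^2XX^\top$ are good, then*
$$F(X)=F(0)+\sum_jT_{\Sigma,j}[X]+O(\lambda^{-d}\varepsilon).$$

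*Proof.* (a) On its support, $\gamma_\Sigma$ is a standard Gaussian measure in suitable linear coordinates. Apply Lemma 5 to the sum $D$ in (R), with $\mathcal P$ the polynomials of degree at most $j$. We have $|a_0|=1$. Since $\theta/\pi$ is irrational, $|\cos(n\theta)|<1$ for $n\ne0$, and (F2) gives (ii).

For (i), write $g=\sum_mg_m$ by Hermite degree, and put $A(z)=\sum_na_nz^n$. Then $\|Dg\|_2^2=\sum_m\omega_m\|g_m\|_2^2$, where
$$\omega_m=\sum_{n,n'}a_na_{n'}\cos^m\big((n-n')\theta\big)=2^{-m}\sum_{l=0}^m\binom ml\big|A(e^{\mathrm i(m-2l)\theta})\big|^2 .$$
For $m>j$, the term $l=0$ is positive. Also $\omega_m\to\sum_na_n^2>0$ as $m\to\infty$. Thus $\inf_{m>j}\omega_m>0$, which proves (i).

Lemma 5 gives a polynomial $P$ of degree at most $j$ that is within $O(\varepsilon)$ of $B_j$ outside measure $2\eta$. Set
$$T_{\Sigma,j}(\mathbf x)=2^{-j}\sum_\sigma\sigma_1\cdots\sigma_j\,P(\sigma_1x_1,\dots,\sigma_jx_j).$$
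This polynomial is odd in each of its $j$ arguments and has degree at most $j$, so it is multilinear. Since $B_j$ is also odd in each argument, a union bound gives the estimate. Extend the form to $\mathbb R^N$ by projecting onto the range of $\Sigma$.

(b) In the link check, $2\mathbf x$ has law $\gamma_\Sigma$, and each tuple on the right of (S) has law $\gamma_{\Sigma'}$. Replace $B_j$ by the corresponding forms. By multilinearity, the right side becomes $T_{\Sigma',j}(2\mathbf x)$. Hence $(T_{\Sigma,j}-T_{\Sigma',j})(2\mathbf x)=O(\varepsilon)$ outside probability $\eta+(1+2^j)2^{j+1}\eta$. For small $\eta$, (F1) applies.

(c) In the last descent check, each tuple on the right of (S) has the form $((1+g_r)\lambda X)_{r\le j}$, with independent standard normal $g_r$. Its density relative to $\gamma_\Sigma$ has second moment at most $e^j$. By Cauchy–Schwarz, it falls in the exceptional set of (a) with probability at most $(e^j2^{j+1}\eta)^{1/2}$.

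For small $\eta$, there is therefore an outcome in which all $2^j$ tuples avoid that set and the discrepancy is at most $C_2\varepsilon$. It gives $B_j[2\lambda X]=T_{\Sigma,j}[2\lambda X]+O(\varepsilon)$. The other descent checks have deterministic inputs, so their discrepancies are at most $C_2\varepsilon$. Doubling $b-1$ times yields
$$B_j[X/M]=T_{\Sigma,j}[X/M]+O(2^{bj}\varepsilon).$$
Substitute this into (T). ∎

### A.6 Proof of Theorem 1

**Completeness and cost.** For $p\in\mathcal P_d$, the function $y\mapsto p(S_y)$ has degree at most $d$ in $d+1$ variables, so its alternating sum vanishes. No crossover can fail on an $\varepsilon$-close utility.

Each round uses $k$ draws and $O(H+b)=O(L)$ runs, chosen without looking at $u$. By the proof of Lemma 7, each run samples from $\pi_x$ with either $\|x\|_\infty\le\alpha/2$ or $x=tX_1$ for some $t\in[0,1]$. This gives the bound on expected size.

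**The reference batch.** Call a batch *dominated* if $W_H\preceq W_{H+1}$. Apply (F3) to the matrices $X_iX_i^\top/N$ with weight $1/3$ and $X_i'X_i'^\top/N$ with weight $-1$. Since $e^{1/3}+e^{-1}<2$, domination fails with probability at most
$$N\exp\big(-4^H/(3N)\big)\le\delta/40 .$$
With probability at least $0.9$, the reference batch therefore leaves a fresh batch undominated with probability at most $\delta/4$. Fix such a reference batch.

Let $\zeta$ be the probability that a fresh batch is dominated and has a bad check. If $\zeta\ge\delta/4$, then by (1), $\lceil20/(\eta\eta_1\delta)\rceil$ rounds reject with probability at least $0.9$. It remains to show that $\zeta<\delta/4$ prevents $u$ from being $(K\varepsilon,\delta)$-far. A far utility is then rejected with probability at least $0.81$.

**One global surrogate.** Suppose $\zeta<\delta/4$. Some dominated batch has only good checks, so the level checks for $\Sigma_{H+1}$ are good. Define
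$$p(X)=F(0)+\sum_{j=1}^dT_{\Sigma_{H+1},j}[X].$$
On the vertices this is a member of $\mathcal P_d$, and it does not depend on the fresh batch.

For each $\ell\le H$, cut a fresh batch into consecutive blocks of size $k_\ell=\min(4^\ell,k)$. These partitions are nested. Define the *checks for index $i$* by replacing $X_1$ with $X_i$, and each initial block with the block containing $i$. Denote their covariances by $\Sigma_\ell(i)$, with $\Sigma_{H+1}(i)=\Sigma_{H+1}$.

Call $i$ *clean* if the batch is dominated and all checks for $i$ are good. These are the algorithm's checks for a fixed permutation of the batch. Hence each $i$ is clean with probability at least $1-\delta/2$.

**Summing over levels.** For clean $i$, Lemma 8(c) gives
$$F(X_i)-p(X_i)=\sum_{j=1}^d\sum_{\ell=0}^H e_{\ell,j}(i)+O(\lambda^{-d}\varepsilon),$$
where $e_{\ell,j}(i)=\big(T_{\Sigma_\ell(i),j}-T_{\Sigma_{\ell+1}(i),j}\big)[X_i]$.

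Both forms in $e_{\ell,j}(i)$ are the same throughout a level-$\ell$ block. For each block containing a clean index, apply Lemma 8(b) and (2), with $v_i=\lambda2^{-\ell}X_i$. There are $k/k_\ell$ blocks, so
$$\frac1k\sum_{i\text{ clean}}e_{\ell,j}(i)^2\le\frac{C\varepsilon^2\,4^{\ell j}}{\lambda^{2j}k_\ell}\le\frac{C\varepsilon^2\,4^{Hd}}{\lambda^{2d}k}.$$
The last step uses that $4^{\ell d}/k_\ell$ is nondecreasing in $\ell$ and that $k_H=k$.

We have $H=O(L)$, $4^H=O(NL)$, $\lambda^{-2}=O(L)$ and $k>s/4$. Minkowski's inequality gives
$$\Big(\frac1k\sum_{i\text{ clean}}\big(F(X_i)-p(X_i)\big)^2\Big)^{1/2}\le K_0\varepsilon,\qquad K_0=O\big(L^{d+1}N^{d/2}/\sqrt s\big).$$
Put $K=K_0\sqrt{2/\delta}$. At most $\delta k/2$ clean indices have error above $K\varepsilon$. Taking the expectation over the fresh batch gives $\Pr_\nu[|u-p|>K\varepsilon]\le\delta$. ∎

### A.7 The hard instances

Both lower bounds use one construction, and $o(1)$ refers to $N\to\infty$. We may assume $q\le N^d$, since otherwise both bounds are trivial. We may also assume that the audit runs exactly $q$ distinct subsets. By rescaling utilities, fix $\varepsilon^2=C\ln N$, and put $\tau^2=C\ln N/N$, for a large $C=C(d)$.

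**The candidates.** Identify subsets with vectors in $\{\pm N^{-1/2}\}^N$. Draw $R=N^{d+1}$ independent uniform vectors $w_t$, and let $\nu$ return $w_t$ for a uniform index $t$. Put
$$z_t(x)=\langle w_t,x\rangle,\qquad\psi_t(x)=z_t(x)^d\,1_{|z_t(x)|>\tau}.$$
Each $\psi_t$ is within $\tau^d$ of $z_t^d\in\mathcal P_d$.

With probability $1-o(1)$,
$$\psi_t(w_{t'})=1_{t=t'}\ \text{ for all }t,t',\qquad\sum_{t:\,|z_t(x)|>\tau}z_t(x)^2\le2\ \text{ for all }x.\tag{3}$$
The first statement is Hoeffding's inequality with a union bound. For the second, (F4) covers sets of $\lceil2/\tau^2\rceil$ vectors. No $x$ can have that many indices above the threshold, since their squares would sum to more than $2$. So (F4) applies to the whole set of such indices.

**The utilities.** Let $P\in\mathcal P_d$ have independent $\mathcal N(0,V)$ coefficients. Let all $\xi(x)$ and $g_t$ be further independent standard normals. Put $\Lambda=1000K\varepsilon$ and
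$$u_0=P+\xi,\qquad u_1=P+\xi+\Lambda\sum_tg_t\psi_t .$$
Clipping $\xi$ to $[-\varepsilon,\varepsilon]$ makes $u_0$ an $\varepsilon$-close utility. It changes some answer with probability at most $2qe^{-\varepsilon^2/2}=o(1)$. So the audit accepts $u_0$ with probability at least $2/3-o(1)$.

Under (3), the values $(u_1-P)(w_t)$ are independent centered normals of variance $1+\Lambda^2$. Fix $n=\lceil R/2\rceil$ of the points. Since $\dim\mathcal P_d\le n/2$, the squared Euclidean distance from $u_1$ to $\mathcal P_d$ on them is $(1+\Lambda^2)\chi^2_m$ for some $m\ge n/2$. A surrogate within $K\varepsilon$ at all these points forces $\chi_m^2\le10^{-6}n$. By the Laplace transform, this has probability at most $e^n(1+2\cdot10^6)^{-n/4}$. A union bound over at most $4^n$ choices shows that $u_1$ is $(K\varepsilon,1/2)$-far with probability $1-o(1)$. Hence
$$\Pr[\text{accept }u_1]\le1/3+o(1).\tag{4}$$

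**The transcript.** Condition on the $w_t$, the draws and the audit's coins. An answer vector $y\in\mathbb R^q$ then determines the queries $x_1,\dots,x_q$. Let $\Psi$ be the $q\times R$ matrix $(\psi_t(x_i))$, with columns $\Psi_t$. Let $\Xi=I+VEE^\top$, where $E$ evaluates the monomials at the queries.

Each query is determined by earlier answers. By the chain rule, the density of $y$ under $u_0$ is therefore the $\mathcal N(0,\Xi)$ density at $y$, with $\Xi$ computed from these queries. Under $u_1$ and given $g$, it is likewise the $\mathcal N(\Lambda\Psi g,\Xi)$ density.

As $V\to\infty$, $\Psi_t^\top\Xi^{-1}\Psi_t$ tends to the squared distance from $\Psi_t$ to the range of $E$, which is at most $q\tau^{2d}$. There are finitely many configurations of candidates and queries. We can thus fix $V$ so that always
$$\Psi_t^\top\Xi^{-1}\Psi_t\le\min\big(\|\Psi_t\|^2,\ 2q\tau^{2d}\big).\tag{5}$$

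### A.8 Proof of Theorem 2

Put $Z=\sum_t\Psi_t^\top\Xi^{-1}\Psi_t$. By Jensen's inequality, the likelihood ratio of $u_1$ to $u_0$ at $y$ satisfies
$$\mathbb E_g\exp\Big(\Lambda g^\top\Psi^\top\Xi^{-1}y-\tfrac{\Lambda^2}2g^\top\Psi^\top\Xi^{-1}\Psi g\Big)\ge e^{-\Lambda^2Z/2}.$$

We bound $Z$ in two ways. First,
$$\|\Psi_t\|^{2/d}\le\sum_iz_t(x_i)^21_{|z_t(x_i)|>\tau}.$$
Together with $\min(a,a')\le a^{1/d}a'^{\,1-1/d}$, (3) and (5), this gives
$$Z\le2q\,(2q\tau^{2d})^{1-1/d}\le4q^{2-1/d}N\tau^{2d}.$$
This holds even if the audit is given $\nu$.

Second, suppose it sees only $s$ draws. Under $u_0$, its queries are independent of the undrawn $w_t$. Except with probability $2qRe^{-N\tau^2/2}=o(1)$, all undrawn indices have $\Psi_t=0$. Then (5) gives $Z\le2sq\tau^{2d}$.

In either case, with probability $1-o(1)$ under $u_0$,
$$Z\le Z_*:=4q^{2-1/d}\min(s,N)\tau^{2d}.$$
If $\Lambda^2Z_*\le1/2$, the audit accepts $u_1$ with probability at least $e^{-1/4}(2/3-o(1))>1/2$, contradicting (4). So $\Lambda^2Z_*>1/2$. Substituting $\Lambda$, $\varepsilon$ and $\tau$ gives the theorem. ∎

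### A.9 Proof of Theorem 3

Define $\rho\ge\tau$ by $\rho^{2d}=q\tau^{2d}$. Suppose that $\Lambda^2\rho^d\le1/10$, so in particular $\rho\le1$. Fix candidates satisfying (3), and run the audit on $u_1$. We show that, with probability $1-o(1)$, some surrogate matches all its answers to within $\varepsilon$.

**The posterior.** By the density formula in A.7, the law of $g$ given the transcript is Gaussian. Let $\bar g$ be its mean. Its covariance is
$$\Gamma=(I+\Lambda^2\Psi^\top\Xi^{-1}\Psi)^{-1},\qquad I-\Lambda^2\Psi^\top\Xi^{-1}\Psi\preceq\Gamma\preceq I .$$
By (5), $\Gamma_{tt}\ge1-v$, where $v=2\Lambda^2\rho^{2d}$. For every real $h$,
$$e^{h^2/2}=\mathbb Ee^{hg_t}=\mathbb Ee^{h\bar g_t+h^2\Gamma_{tt}/2}\ge e^{h^2(1-v)/2}\,\mathbb Ee^{h\bar g_t}.$$
Thus $\bar g_t$ is subgaussian with variance parameter $v$. With probability $1-o(1)$, $\max_t|\bar g_t|\le\varepsilon\sqrt v$. Since $d\ge2$, (3) gives $\sum_t|\psi_t(x)|\le2$. Hence, for all $x$,
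$$\Big|\Lambda\sum_t\bar g_t\psi_t(x)\Big|\le2\sqrt2\,\Lambda^2\rho^d\varepsilon\le\varepsilon/3.\tag{6}$$

**A consistent surrogate.** Let $J$ contain the indices $t$ with $|z_t(x_i)|>\rho$ for some query $x_i$. By (3), $|J|\le2q/\rho^2$. Put
$$p=P+\Lambda\sum_{t\in J}(g_t-\bar g_t)z_t^d,\qquad b_{it}=\psi_t(x_i)-1_{t\in J}\,z_t(x_i)^d .$$
Then $p\in\mathcal P_d$, and
$$(u_1-p)(x_i)=\xi(x_i)+\Lambda\sum_t\bar g_t\psi_t(x_i)+\Lambda\sum_t(g_t-\bar g_t)b_{it}.$$
The $b_{it}$ are determined by the transcript. Splitting the sum according to $J$ and using (3),
$$\sum_tb_{it}^2\le|J|\tau^{2d}+2\rho^{2d-2}\le4\rho^{2d-2}\le4\rho^d .$$
Given the transcript, the third term is therefore a centered normal of variance at most $4\Lambda^2\rho^d<1$. The first term is standard normal, because the queries are distinct. With probability $1-o(1)$, both are at most $\varepsilon/3$ in absolute value at every query. With (6), this gives $|u_1-p|\le\varepsilon$ on all queries.

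The utility equal to $u_1$ on the queries and to $p$ elsewhere is $\varepsilon$-close and produces the same transcript. A one-sided audit must accept it. So the audit accepts $u_1$ with probability $1-o(1)$, contradicting (4). Therefore $\Lambda^2\rho^d>1/10$, that is,
$$q>\frac1{100\Lambda^4\tau^{2d}}\ge\frac{c_dN^d}{K^4(\ln N)^{d+2}}.\qquad∎$$

### A.10 Proof of Corollary 4

(a) Center the ball at the origin and scale it to radius $\sqrt N$. Replace $\|\cdot\|_\infty$ by $\|\cdot\|_2/\sqrt N$, and take $\alpha=1/2$ in the choice of $M$. Let $F$ be the given function, extended by zero. Probe a line by evaluating its difference directly, and declare failure if its absolute value exceeds $2^{d+1}\varepsilon$. This replaces Lemma 6.

All lines from Lemma 7 lie in the ball. Each Gaussian input has covariance trace at most $\lambda^2N$. By Markov's inequality, a check is skipped with probability at most $2d\,4^{-b}$, which is at most $\eta/2$ after increasing $b$ by a constant. Sections A.5 and A.6 need only $\|X\|_2^2\le N$ for their soundness argument, so it applies unchanged.

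(b) Run Algorithm 1 with $s=1$ and threshold zero. It accepts every member of $\mathcal P_d$. Suppose no surrogate agrees with $u$ on a family of $\nu$-measure at least $1-\delta$. On each of the finitely many such families, $u$ has positive uniform distance from $\mathcal P_d$. So $u$ is $(K\varepsilon,\delta)$-far for some $\varepsilon>0$. The queries do not depend on $\varepsilon$, and a crossover that fails at a positive threshold also fails at zero. Theorem 1 gives rejection with probability at least $2/3$. ∎
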